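# The Price of Batch Learnability in Reinforcement Learning with Max Value Ensembles

Claude

*Autonomous unpublished manuscript*

## Abstract

Hussing et al. (2024) showed that batch regression suffices to compete with the max-following policy of given constituent policies, in any MDP. We ask what batch learnability is worth when the goal is an *optimal* policy. Suppose the optimal action-value function is a max value ensemble, meaning a pointwise maximum of shifted functions from a known class. Suppose also that these ensembles have fat-shattering dimension $d$, and assume nothing about the dynamics.

We show that the worst-case sample complexity at horizon $H$ is $\exp(\tilde\Theta(\sqrt H))$, where the tilde hides powers of $\log(dH)$. The upper bound uses ordinary episodes. With a simulator and a least-squares oracle, it also holds for running time. The lower bound is information-theoretic, holds even with a simulator, and uses three actions and ensembles of threshold functions. It implies that, for binary base classes, online learnability is necessary for polynomial sample complexity, even in a fixed stochastic environment.

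## 1 Introduction

In supervised learning, the complexity of the function class determines how much data is needed. Reinforcement learning (RL) is different. Knowing that the optimal action-value function $Q^*$ lies in a simple class can leave the problem exponentially hard in the horizon (Krishnamurthy et al., 2016; Weisz et al., 2021a). Most guarantees therefore also restrict the dynamics.

Ensembling avoids such restrictions by lowering the target. Cheng et al. (2020) and Liu et al. (2023) improve on given constituent policies, assuming an online-learnable policy class. Hussing et al. (2024) need only *batch* learnability of the constituents' value functions. Their algorithm competes with policies that follow, at each state, a constituent of nearly the highest value. They point out two limits: max-following can be far from optimal, and a maximum of value functions can leave the constituents' function class.

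Suppose that both limits are absent, so that $Q^*$ is itself such a maximum and the maxima are batch learnable. Does RL then become as easy as regression? There is reason to hope so. The environment is not adversarial, and every state distribution the learner creates can be sampled again. On the other hand, the learner must explore, and each discovery changes the distribution on which it needs to predict.

We show that batch learnability removes the exponential dependence on the horizon, but does not make that dependence polynomial.

### 1.1 Results

Our first result is an algorithm that finds an $\varepsilon$-optimal policy, with probability $1-\delta$, in

$$\exp\Big(O\big(\sqrt{H\log A\,\log\omega}+\log\omega\big)\Big)\ \text{ episodes},\qquad \omega=\frac{dHA}{\varepsilon\delta},$$

where $A$ is the number of actions (Theorem 3.1). It needs no Bellman completeness, coverage or resets. The class may have infinite eluder dimension and need not be online learnable. If $Q^*$ is not an ensemble, the algorithm still competes with the pointwise maximum of the values of all policies whose action-value functions are ensembles.

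With a simulator, a variant uses $\exp(O(\sqrt H\log\omega))$ time and calls to a least-squares oracle (Theorem 3.2).

Our main result is that the square root is necessary. For a class with $d=2^{O(\log^2H)}$, every learner needs $2^{\Omega(\sqrt{H/\log H})}$ samples to reach constant accuracy, even with a simulator and unlimited computation (Theorem 4.1). Thus no bound polynomial, or even quasi-polynomial, in $d$ and $H$ is possible. The same lower bound holds for ensembles built from any binary class that is not online learnable (Corollary 4.2).

### 1.2 Related work

Realizability of $Q^*$ alone gives polynomial bounds for state aggregation (Dong et al., 2019), and for deterministic systems with bounded eluder dimension (Wen and Van Roy, 2017). Weisz et al. (2021b) compete with deterministic policies whose state values are linear, using a simulator and a constant number of actions. Bellman rank (Jiang et al., 2017) is a joint condition on the class and the dynamics. Under our assumptions, the best earlier approach we know is importance sampling from uniformly random actions (Kearns et al., 1999), whose cost is exponential in $H$.

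Golowich et al. (2024) show that a regression oracle does not make RL in block MDPs computationally efficient. Those problems are statistically easy, whereas our obstacle is statistical. The classical exponential lower bounds use classes whose ensembles have exponential dimension, so they do not apply here.

We borrow several techniques. The envelopes of Section 2 are a real-valued form of the closure algorithm (Helmbold et al., 1990). Lemma 2.4 combines Clarkson's (1995) sampling argument with an analogue of Hanneke's (2024) link between star numbers and intersection closures. Elimination by average Bellman error comes from Jiang et al. (2017), and look-ahead trees from Kearns et al. (2002).

The hard MDP contains an algebraic interactive proof (Lund et al., 1992) with a small-space public-coin verifier (Fortnow and Lund, 1993). It uses the two-claims-to-one reduction of Goldwasser et al. (2015), and it is unambiguous in the sense of Reingold et al. (2016). The passage from thresholds to all classes that are not online learnable follows Alon et al. (2019).

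## 2 Preliminaries

We consider an episodic MDP with steps $h=1,\dots,H$, a countable state space, $A\ge2$ actions and start distribution $\mu_0$. The state determines the step. Rewards are nonnegative and sum to at most $1$ along every trajectory. We write $V^\pi$ for the value of a policy, and $V^*,Q^*$ for the optimal values.

On reaching a state $s$, the learner sees a feature $\phi(s,a)\in\mathcal Z$ for every action $a$. For a function $g$ on $\mathcal Z$ we abbreviate $g(\phi(s,a))$ to $g(s,a)$. A learner with a *simulator* may also sample a transition from any state it has already seen.

**Definition 2.1 (Max value ensembles).** For a known class $\mathcal F\subseteq[0,1]^{\mathcal Z}$, let

$$\mathcal G=\mathrm{Ens}(\mathcal F)=\Big\{\sup_{f\in\mathcal F'}(f+c_f)\ :\ \emptyset\neq\mathcal F'\subseteq\mathcal F,\ c_f\in\mathbb R,\ \sup_f c_f<\infty\Big\}.$$

This class is closed under adding constants and under bounded suprema. Every member satisfies $\sup g-\inf g\le1$.

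**Definition 2.2 (Fat-shattering dimension).** $\mathrm{fat}_\gamma(\mathcal G)$ is the largest $n$ for which there are points $z_1,\dots,z_n$ and levels $t_1,\dots,t_n$ with the following property. For every index set $T$, some $g\in\mathcal G$ has $g(z_i)\ge t_i+\gamma$ for $i\in T$ and $g(z_i)\le t_i-\gamma$ for $i\notin T$.

This dimension characterizes batch regression with bounded labels (Alon et al., 1997). It is our only measure of complexity.

**Definition 2.3 (Certificate).** A certificate is a sequence $Q_1,\dots,Q_H\in\mathcal G$ such that

$$0\le Q_h(s,a)\le\mathbb E[r_h+V_{h+1}(s_{h+1})\mid s_h=s,\ a_h=a]$$

for all $h,s,a$, where $V_h(s)=\max_aQ_h(s,a)$ and $V_{H+1}=0$.

Backward induction gives $Q_h\le Q_h^*\le1$. If every $Q_h^*$ is in $\mathcal G$, then $Q^*$ is a certificate. If policies $\pi^1,\pi^2,\dots$ have action values in $\mathcal G$, then $\sup_kQ^{\pi^k}$ is a certificate. The learner need not be given these policies.

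For the next two lemmas, fix $\alpha$ with $1/\alpha$ an integer, and an integer $d\ge\mathrm{fat}_{\alpha/2}(\mathcal G)$. Say that a function *stands out* from a set of functions if it exceeds their maximum by more than $\alpha$ at some argument.

**Lemma 2.4 (Few functions stand out).** *Consider either members of $\mathcal G$, or labeled points $(z,y)\in\mathcal Z\times\mathbb R$ viewed as the functions $g\mapsto g(z)-y$ on $\mathcal G$.*

1. *In any finite sequence, at most $d$ entries stand out from the other entries.*
2. *Any finite nonempty family $\Psi$ has a subfamily of size at most $2d\log_2(2|\Psi|)$ from which no member of $\Psi$ stands out.*

The *envelope* of a nonempty set $D$ of labeled points is

$$\mathrm{env}_D=\sup\{g\in\mathcal G:\ g(z)\le y\text{ for all }(z,y)\in D\}.$$

For labels in $[0,1]$, it is a member of $\mathcal G$ with values in $[-1,2]$.

Given a set $X$ of at most $n$ points, let $\Lambda(X)$ consist of the envelopes of at most $2d\log_2(2n)$ points of $X$, with labels in $\{0,\alpha,\dots,1\}$. Then

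$$|\Lambda(X)|\le\bar\Lambda:=(2n/\alpha)^{2d\log_2(2n)}.$$

**Lemma 2.5 (Candidates from unlabeled data).**

1. *If $D$ has points in $X$ and labels in $[0,1]$, then some $g\in\Lambda(X)$ satisfies $\mathrm{env}_D\le g\le\mathrm{env}_D+2\alpha$.*
2. *Let $X$ consist of $n$ independent draws from $\mu$, and let $Q\in\mathcal G$ take values in $[0,1]$ on the support of $\mu$. With probability at least $1-d/(n\beta)$, some $\tilde Q\in\Lambda(X)$ has $\tilde Q\ge Q$ everywhere and $\mu(\tilde Q>Q+3\alpha)\le\beta$.*

Both proofs are in Appendix A.

## 3 The BlockIteration learning algorithm

We divide the episode into $B=\lceil H/L\rceil$ blocks of at most $L$ steps. Within a block, random actions cover every policy up to a factor $C=A^L$. The rest of the episode is summarized by an upper bound $U$ on its value, which recursive calls improve.

The difficulty is to keep the number of recursive calls small. Calling on the most promising policy may rule out only that policy. We instead call on a softmax distribution over policies, which makes the number of calls polynomial in $L$.

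Let $\rho$ be a policy for the steps before the block. A *probe* follows $\rho$ and then takes uniformly random actions in the block. Probes estimate expectations under any deterministic block policy, with importance weights at most $C$. Given a batch size $n$, set

$$\alpha=\frac1{\lceil10H/\varepsilon\rceil},\quad k=\lceil2d\log_2(2\bar\Lambda)\rceil,\quad N=\bar\Lambda^{kL},\quad \lambda=\frac{\alpha}{2+\log N},\quad M=\Big\lceil\frac{15}{\lambda\alpha}\Big\rceil,\quad\tau=\frac\alpha k.$$

The algorithm builds a candidate list $\Lambda_h$ for each step of the block. A *committee* $S$ consists of a $k$-tuple $S_h$ from each list, so there are at most $N$ committees. Let $u_h^S$ be the pointwise maximum of $S_h$, and let $\pi^S$ be greedy for $u^S$, with a fixed rule for ties.

Let $s^+$ be the first state after the block. Put $v_h^S(s)=\max_au_h^S(s,a)$ inside the block, and $v^S(s^+)=U(s^+)$. With expectations taken under $\rho$ followed by $\pi^S$, define

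$$J_U(S)=\mathbb E\Big[\sum_{h\text{ in block}}r_h+U(s^+)\Big],$$

$$e(S,h,i)=\mathbb E\Big[\mathbf 1\{i_h=i\}\big(u_h^S(s_h,a_h)-r_h-v^S_{h+1}(s_{h+1})-4\alpha\big)\Big].$$

Here $i_h$ is the first index in $S_h$ that attains $u_h^S(s_h,a_h)$.

**Algorithm 1.** $\mathsf{BlockIteration}(b,\rho)$

1. If $b>B$, return the zero function and the empty policy.
2. Draw $n$ probes. For each step $h$ of block $b$, let $X_h$ contain the features of the actions taken at that step, and set $\Lambda_h=\Lambda(X_h)$.
3. Set $U\equiv1$. For $t=1,\dots,M$:
   - Compute estimates $\hat J_U(S)$ for all $S$ from $n$ fresh probes. Let $p_t(S)\propto\exp(\hat J_U(S)/\lambda)$.
   - Let $\rho_t$ follow $\rho$ and then $\pi^S$, with $S\sim p_t$.
   - Set $(U_t,\sigma_t)\leftarrow\mathsf{BlockIteration}(b+1,\rho_t)$ and $U\leftarrow\min(U,U_t)$.
4. Compute all estimates $\hat e(S,h,i)$ from $n$ fresh probes. Set $W_h=\Lambda_h$ and repeat:
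   - By Lemma 2.4, choose each $S_h$ from $W_h$ so that $u_h^S\ge\max W_h-\alpha$.
   - If some $\hat e(S,h,i)>2\tau$, delete the $i$th member of $S_h$ from $W_h$, and abort if $W_h$ becomes empty. Otherwise leave the loop.
5. Return the function $\bar U=\min(1,v^S+\alpha)$ on the block's first step. Also return the policy $\sigma$ that draws $t$ uniformly and $S\sim p_t$, follows $\pi^S$, and then follows $\sigma_t$.

**Theorem 3.1.** *Let $\varepsilon,\delta\in(0,1)$, let $d=\mathrm{fat}_{\varepsilon/(22H)}(\mathcal G)$ be finite, and let $\omega=dHA/(\varepsilon\delta)$. For suitable $L$ and $n$, $\mathsf{BlockIteration}(1,\emptyset)$ uses*

$$\exp\Big(O\big(\sqrt{H\log A\,\log\omega}+\log\omega\big)\Big)$$

*episodes. In any MDP and for any certificate, with probability at least $1-\delta$ its policy satisfies*

$$\mathbb E_{\mu_0}[V^\sigma]\ge\mathbb E_{\mu_0}[V_1]-\varepsilon.$$

*In particular, $\sigma$ is $\varepsilon$-optimal when every $Q_h^*$ is in $\mathcal G$.*

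*Proof.* Since $\alpha/2\ge\varepsilon/(22H)$, the lemmas of Section 2 apply. Put $\beta=\tau/(2C)$. Call a run *good* if the following hold in every call:

- Each $\Lambda_h$ contains some $\tilde Q_h\ge Q_h$ that exceeds $Q_h+3\alpha$ with probability at most $\beta$ at step $h$ of a probe.
- All estimates of $J_U$ have error at most $\lambda$, and all estimates of $e$ have error at most $\tau$.

Consider a call whose block starts at step $h$, and let $\nu$ be the law of $s_h$ under $\rho$. We show by backward induction that, in a good run,

$$V_h\le\bar U\le1\ \text{ everywhere},\qquad \mathbb E_\nu[\bar U-V^\sigma]\le10\alpha(H-h+1).\tag{1}$$

At $h=1$ this gives the claimed guarantee. At $h=H+1$ it is trivial.

For the inductive step, let $\ell$ be the length of the block, and let $\varepsilon'$ be the error bound in (1) for the next block. By induction, $U$ always lies between $V$ and $1$.

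**The softmax rounds.** Let $J_t$ denote $J_U$ at the start of round $t$, and let $J_{M+1}$ be its final value. Put $\Delta_t=J_t-J_{t+1}\in[0,1]$ and $Z_t=\sum_Se^{J_t(S)/\lambda}$. The exact distribution $p_t^*\propto e^{J_t/\lambda}$ satisfies $p_t^*\ge e^{-2}p_t$. Since $e^{-x/\lambda}\le1-x/2$ on $[0,1]$,

$$\frac{Z_{t+1}}{Z_t}=\mathbb E_{p_t^*}\big[e^{-\Delta_t/\lambda}\big]\le1-\frac{\mathbb E_{p_t}[\Delta_t]}{15}.$$

Each $J_t(S)$ falls by at most $1$ in total, so $\log Z_t$ falls by at most $1/\lambda$. Hence $\frac1M\sum_t\mathbb E_{p_t}[\Delta_t]\le\alpha$.

The entropy of $p_t$ is at most $\log N$, so

$$\mathbb E_{p_t}[J_t]\ge\max_SJ_t(S)-\lambda(2+\log N)\ge\max_SJ_{M+1}(S)-\alpha.$$

By induction, the policy of round $t$ has value at least $\mathbb E_{p_t}[J_{t+1}]-\varepsilon'$. Averaging over $t$ gives

$$\mathbb E_\nu[V^\sigma]\ge\max_SJ_{M+1}(S)-2\alpha-\varepsilon'.\tag{2}$$

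**The elimination loop.** Suppose that no $\tilde Q_j$ has yet been deleted. Then $v^S_{j+1}\ge V_{j+1}-\alpha$ for every step $j$ of the block.

Suppose the $i$th member of $S_j$ is $\tilde Q_j$, and condition on a pair $(s_j,a_j)$ with $i_j=i$. By the certificate inequality, the bracket in $e(S,j,i)$ has conditional mean at most $\tilde Q_j-Q_j-3\alpha$. This quantity is at most $2$, and it is positive with probability at most $C\beta$ under $\pi^S$. Thus $e(S,j,i)\le\tau$ and $\hat e(S,j,i)\le2\tau$. No $\tilde Q_j$ is ever deleted, which proves the first part of (1).

The lists are finite, so the loop ends. At that point every $e(S,j,i)$ is at most $3\tau$. Summing over $i$ gives

$$\mathbb E\big[v_j^S(s_j)-r_j-v_{j+1}^S(s_{j+1})\big]\le4\alpha+3k\tau=7\alpha.$$

Summing over $j$ gives $\mathbb E_\nu[\bar U]\le J_{M+1}(S)+8\alpha\ell$. With (2), we obtain $\mathbb E_\nu[\bar U-V^\sigma]\le\varepsilon'+10\alpha\ell$. This proves (1).

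**Choice of parameters.** At most $HM^B$ calls draw samples, and each uses $(M+2)n$ episodes. By Lemma 2.5 and Hoeffding's inequality, a given call violates goodness with probability at most

$$\frac{Hd}{n\beta}+2N(M+kH)\exp\Big(-\frac{n\min(\lambda,\tau)^2}{50C^2}\Big).$$

The quantities $k$, $\log N$, $1/\lambda$, $1/\tau$ and $M$ are polynomial in $\omega$ and $\log n$. The total failure probability is therefore at most $\delta$ once $n\ge C^2(\omega\log n)^{cB}$, for an absolute constant $c$.

Since $L,B\le H\le\omega$, this holds for some $n$ with $\log n=O(L\log A+B\log\omega)$. The number of episodes is then $n^{O(1)}$. Taking $L=\min\{H,\lceil\sqrt{H\log\omega/\log A}\rceil\}$ completes the proof. ∎

Algorithm 1 enumerates committees, which is expensive. With a simulator, this enumeration can be replaced by regression. A *least-squares oracle* takes a finite labeled sample and returns a minimizer of $\sum_i(g(z_i)-y_i)^2$ over $g\in\mathcal G$.

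**Theorem 3.2.** *Suppose every $Q_h^*$ is in $\mathcal G$, and let $d,\omega$ be as above. Given a simulator, a least-squares oracle and a pair $(s,a)$, one can estimate $Q^*(s,a)$ to within $\varepsilon$ with probability $1-\delta$. This takes $\exp(O(\sqrt H\log\omega))$ simulator calls, oracle calls and real-number operations.*

The proof is in Appendix A. Acting greedily on such estimates, with accuracy and failure probability $\varepsilon/(4HA)$, gives an $\varepsilon$-optimal policy.

## 4 The price of batch learnability

Let $\mathcal F_K$ be the class of thresholds $z\mapsto\mathbf 1\{z_k>t\}$ on $[0,1]^K$. Its ensembles have the form $\max_k\psi_k(z_k)$, with each $\psi_k$ nondecreasing. They describe $K$ critics whose scores are correct up to unknown monotone recalibrations.

**Theorem 4.1.** *For all $K$ and $\gamma\in(0,1]$, we have $\mathrm{fat}_\gamma(\mathrm{Ens}(\mathcal F_K))\le K/\gamma$.*

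*For every sufficiently large $H$, there are $K=2^{O(\log^2H)}$, $D=\Omega(\sqrt{H/\log H})$, and a finite family of horizon-$H$ MDPs with three actions, such that:*

1. *every $Q_h^*$ is in $\mathrm{Ens}(\mathcal F_K)$;*
2. *every learner making fewer than $2^D$ simulator calls has expected suboptimality greater than $0.3$ on some member of the family.*

For this class and constant $\varepsilon,\delta$, Theorem 3.1 gives $2^{O(\sqrt H\log H)}$ episodes. The two exponents agree up to logarithmic factors.

The hard MDP is a binary tree of gates. A gate sends the agent right if it enters the correct password, and left otherwise. The password is revealed by the rewards at the last leaf of the left subtree. The learner must therefore visit the leaves in order.

An ordinary password would give a value function that singles out one of exponentially many strings, and ensembles of such functions have exponential dimension. Our gates instead make the agent maintain a short algebraic claim about the password. A wrong symbol almost always falsifies the claim. For a fixed claim, however, the value is monotone in the string entered.

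*Proof.* **Dimension.** Take a shattered set $z^1,z^2,\dots$ with levels $t_1,t_2,\dots$. Let $g_i$ be an ensemble that is high only at $z^i$, and assign $i$ to a coordinate that attains $g_i(z^i)$.

Suppose $i\ne j$ are both assigned to $k$, with $z^i_k\le z^j_k$. Then

$$t_j-\gamma\ge g_i(z^j)\ge g_i(z^i)\ge t_i+\gamma.$$

Also $t_j+\gamma\le g_j(z^j)\le g_j(z^i)+1\le t_i-\gamma+1$. So the levels assigned to one coordinate are $2\gamma$ apart and span at most $1-2\gamma$. There are at most $1/\gamma$ of them.

**Secrets.** The notation from here on is local to this proof. Let $m=\lceil\log_2H\rceil$, and let $q=2^\kappa$ be the least power of two that is at least $4mH$. Put

$$D=\big\lfloor\sqrt{H/(4m)}\big\rfloor,\qquad n=2^D,\qquad L=\lceil(D+4)/\kappa\rceil,\qquad H_0=DLm\kappa+2.$$

For large $H$ we have $L\kappa\le2D$, $H_0\le H$ and $L<2^m$.

Order the field $\mathbb F=\mathbb F_q$ arbitrarily, and order words over it lexicographically. Fix distinct nonzero points $e_1,\dots,e_L\in\{0,1\}^m$. For $w\in\mathbb F^L$, let $P_w$ be the multilinear polynomial with $P_w(e_j)=w_j$ that vanishes on the rest of $\{0,1\}^m$.

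A *claim* is a pair $c=(p,v)\in\mathbb F^m\times\mathbb F$. It is *true for $w$* if $P_w(p)=v$. The claim $(0,0)$ is always true. A *ticket* is a pair $(c,y)$ consisting of a claim and a word $y\in\mathbb F^L$.

The MDP has $n$ independent uniform secrets. Secrets $1,\dots,n-1$ are passwords $w^1,\dots,w^{n-1}\in\mathbb F^L$. Secret $n$ is a bit $b$. Define

$$\mathrm{Acc}_t(c,y)=\mathbf 1\{c\text{ is true for }w^t\text{ and }y<w^t\}\quad(t<n),\qquad\mathrm{Acc}_n(c,y)=\mathbf 1\{c=(0,b)\}.$$

Each of these functions is nonincreasing in $y$.

**Dynamics.** The actions are $0$, $1$ and $\mathsf{quit}$. Quitting at a step $h<H_0$ pays $\xi_h=(H_0-h)m/q\le1/4$ and ends play. When play ends, the agent moves to an absorbing state with zero reward.

Every state other than the start and absorbing states belongs to a dyadic interval $[\mathrm{lo},\mathrm{hi})\subseteq[0,n)$. From the start state, action $a\in\{0,1\}$ enters $[0,n)$ with ticket $((0,a),0^L)$.

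An interval of length one is a *leaf*. There, any action pays $\mathrm{Acc}_{\mathrm{hi}}(c,y)$ for the ticket $(c,y)$ carried, and ends play.

A longer interval is a *gate*, with midpoint $\mathrm{mid}$ and password $w=w^{\mathrm{mid}}$. The agent keeps its ticket $(c,y)$ and builds a second ticket $(c',y')$, starting from $c'=(0,0)$ and the empty word. This takes $L$ rounds. In round $j$, with $c'=(p,v)$:

- The agent spends $m\kappa$ steps writing the bits of $g_1,\dots,g_m\in\mathbb F$. These define $g(x)=v+g_1x+\dots+g_mx^m$.
- On the last bit, the environment appends $g(1)$ to $y'$. It draws $x\in\mathbb F$ uniformly and replaces $c'$ by $\big((1-x)p+xe_j,\ g(x)\big)$.

The last transition of round $L$ also performs the *test*: is $y'=w$, with $c'$ true for $w$? If so, the agent enters $[\mathrm{mid},\mathrm{hi})$ with ticket $(c,y)$. If not, it enters $[\mathrm{lo},\mathrm{mid})$ with ticket $(c',y')$.

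A gate state records the step, the interval, both tickets and the bits written in the current round. Leaves are reached at step $H_0$.

**Optimal values.** The *honest message* in round $j$ lists the nonconstant coefficients of

$$g^*(x)=P_w\big((1-x)p+xe_j\big).$$

This polynomial has degree at most $m$, and $g^*(1)=w_j$. Write $\bar w$ for the prefix of $w$ of the same length as $y'$, and consider the condition

$$y'<\bar w,\qquad\text{or}\qquad y'=\bar w\ \text{ and }\ \mathrm{Acc}_{\mathrm{hi}}(c,y)=1.\tag{3}$$

Call a gate state *safe* if $c'$ is true for $w$, the bits written so far are a prefix of the honest message, and (3) holds. Call a leaf state safe if its ticket is accepted. Two facts follow from the definitions.

- The entry state of any interval is safe exactly when $\mathrm{Acc}_{\mathrm{hi}}$ accepts its ticket.
- After the last bit of any round, the next state is safe exactly when the new claim is true for $w$ and (3) holds for the extended word. For round $L$, this follows by applying the first fact to both outcomes of the test.

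From a safe gate state, the honest bit surely leads to a safe state. Any other way of continuing in a gate leads to a safe state with probability at most $m/q$. To see this, consider three cases.

- Before the last bit of a round, the probability is zero.
- At the last bit with $g\ne g^*$, the new claim is true for at most $m$ values of $x$.
- At the last bit with $g=g^*$, the claim was true and the message was honest, so (3) must have failed. Appending $w_j$ does not repair it.

Since $\xi_h=\xi_{h+1}+m/q$ and $\xi_{H_0}=0$, backward induction shows that $V_h^*=1$ at safe states and $V_h^*=\xi_h$ at unsafe gate and leaf states. For $h<H_0$, a nonabsorbing state $s$ and $a\in\{0,1\}$, it follows that

$$Q_h^*(s,a)=\xi_{h+1}+(1-\xi_{h+1})\Pr[\text{the next state is safe}].\tag{4}$$

At each step, the values of $Q^*_h$ at nonabsorbing states thus lie in a set of at most $m+3$ *levels*. This set contains $1$ and does not depend on the secrets. At the start state, action $b$ has value $1$ and the other actions have value at most $1/4$.

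**Monotonicity.** Fix a step and an interval. Split each state-action pair into a *cell* and a *position*:

- In a gate, the cell consists of $c$, $c'$, the bits written and the action. The position is $(y',y)$, ordered lexicographically.
- At a leaf, the cell is $(c,a)$ and the position is $y$.
- At the start state, which we treat as a single interval, the cell is the action and there is one position.

Within a cell, $Q_h^*$ is nonincreasing in the position. This is immediate for leaves, the start state and $\mathsf{quit}$. In the remaining cases, fix the environment's draw $x$, if there is one. The cell and $x$ determine the new claim and the symbol appended, if any. Condition (3) for the resulting word then holds on an initial segment of positions. Averaging over $x$ and using (4) proves the assertion.

**Features.** Fix a step. We use one coordinate $k$ for each pair of a cell and a level $\ell_k$. So

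$$K=3(m+3)q^{3m+2}=2^{O(\log^2H)}$$

coordinates suffice. Unused coordinates are zero.

Number the intervals at this step $1,2,\dots$ from left to right. Number the positions $0,\dots,N-1$, and put $R=2N+1$. For coordinate $k$, let $\theta_t$ be the number of positions of its cell, in interval $t$, at which $Q_h^*\ge\ell_k$. By monotonicity, these are the positions $i<\theta_t$. Define

$$\Theta_k=\sum_j2\theta_jR^{-j},\qquad x_k(t,i)=\sum_{j<t}2\theta_jR^{-j}+(2i+1)R^{-t}.$$

Both numbers lie in $[0,1)$, and their base-$R$ expansions first differ in digit $t$. Hence $x_k(t,i)<\Theta_k$ exactly when $i<\theta_t$.

For the pair at position $i$ of this cell in interval $t$, set $\phi_k=1-x_k(t,i)$. Set $\phi_k=0$ for other cells and for the absorbing state. Then

$$Q_h^*(s,a)=\max_k\big(\mathbf 1\{\phi_k(s,a)>1-\Theta_k\}+\ell_k-1\big),$$

where $k$ ranges over the coordinates in use. After step $H_0$, the function $\mathbf 1\{z_1>0\}$ realizes $Q_h^*=0$. This proves part 1.

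The features in $[\mathrm{lo},\mathrm{hi})$ depend only on optimal values in intervals to its left. They therefore depend only on secrets $1,\dots,\mathrm{lo}$.

**What the learner can see.** Define a censored simulator. On call $i$, it declares the test failed whenever $\mathrm{mid}\ge i$. In all other respects it answers correctly.

We claim that before call $i$ of a censored run:

- every interval seen has $\mathrm{lo}\le i-1$;
- the learner's view is a function of secrets $1,\dots,i-1$ and of random coins independent of all secrets.

This holds for $i=1$. On call $i$, a leaf reward depends only on secret $\mathrm{lo}+1\le i$. An uncensored test depends only on secret $\mathrm{mid}\le i-1$. The new state has $\mathrm{lo}\le i-1$, so its features depend only on secrets $1,\dots,i-1$. This proves the claim for $i+1$.

Run the true and censored simulators with the same coins. They can first disagree on call $i$ only if that call completes the word $w^{\mathrm{mid}}$ for some $\mathrm{mid}\ge i$. In the censored run, the word and the gate are determined by the learner's view, which is independent of those passwords. So this event has probability at most $q^{-L}$.

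Over fewer than $n$ calls, the two runs therefore disagree with probability at most $nq^{-L}\le1/16$. The final censored view is independent of $b$. Hence the policy output in the true run starts with action $b$ with probability at most $9/16$. Its expected suboptimality is at least $\frac7{16}\cdot\frac34>0.3$. Some choice of the secrets attains this bound. ∎

The proof used only the order structure of thresholds. That structure is present in every binary class that is not online learnable.

**Corollary 4.2 (Online learnability is necessary).** *Let $\mathcal F_0$ be a binary class of infinite Littlestone dimension. Parts 1 and 2 of Theorem 4.1 hold with $\mathcal F_K$ replaced by $\{z\mapsto f(z_k):f\in\mathcal F_0,\ k\le K\}$.*

*Proof.* We use a theorem of Shelah and Hodges, as stated by Alon et al. (2019). For every $N$, such a class has points $x_1,\dots,x_N$ and functions $f_1,\dots,f_N$ with $f_i(x_j)=\mathbf 1\{i\le j\}$.

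The hard family uses finitely many scores. Choose $N$ larger than their number, and replace the $j$th smallest score by $x_j$. Every threshold is then realized by some $f_i$, and the learner receives no new information. ∎

The random transitions in the construction cannot be removed.

**Observation 4.3.** *Suppose the start state, transitions and rewards are deterministic. Then $O(Hd\log(2dA))$ episodes suffice for the guarantee of Theorem 3.1.*

To see this,maintain a set of action sequences of equal length. If a sequence has collected reward $R$ and reached $s$, associate its extension by $a$ with the labeled point $(\phi(s,a),-R)$. Prune the extensions by Lemma 2.4, and run the survivors.

Pruning preserves the maximum of $R+g(s,a)$ to within $\alpha$, simultaneously for all $g\in\mathcal G$. By the certificate inequality, the best final sequence earns at least $V_1(s_1)-H\alpha$. A set of size $j$ is replaced by one of size at most $2d\log_2(2jA)$, so all sets have size $O(d\log(2dA))$.

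## 5 Conclusion

Batch regression is enough to compete with max-following at polynomial cost. For optimal control with max value ensembles, it lowers the worst-case cost from exponential in $H$ to $\exp(\tilde\Theta(\sqrt H))$, and no further. A fixed stochastic environment can force the learner through a long sequence of new prediction problems, much as an online adversary would.

**Limitations and Future Work.** Our lower bound uses quasi-polynomially many critics. We have not proved the same rate with $K$ polynomial in $H$, and the two exponents differ by logarithmic factors.

The hard instances also use scores with very many digits. For learners that only compare scores, these can be replaced by their ranks, which have $\tilde O(\sqrt H)$ bits. We make no such claim for unrestricted learners.

Theorem 3.2 needs both a simulator and exact least squares over the ensemble class. That oracle is stronger than the one assumed by Hussing et al. (2024). Whether the same running time is possible without a simulator remains open.

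## References

- Alon, Ben-David, Cesa-Bianchi and Haussler (1997). Scale-sensitive dimensions, uniform convergence, and learnability. *JACM*.
- Alon, Livni, Malliaris and Moran (2019). Private PAC learning implies finite Littlestone dimension. *STOC*.
- Cheng, Kolobov and Agarwal (2020). Policy improvement via imitation of multiple oracles. *NeurIPS*.
- Clarkson (1995). Las Vegas algorithms for linear and integer programming when the dimension is small. *JACM*.
- Dong, Van Roy and Zhou (2019). Provably efficient reinforcement learning with aggregated states. arXiv:1912.06366.
- Fortnow and Lund (1993). Interactive proof systems and alternating time-space complexity. *Theoretical Computer Science*.
- Goldwasser, Kalai and Rothblum (2015). Delegating computation: Interactive proofs for muggles. *JACM*.
- Golowich, Moitra and Rohatgi (2024). Exploration is harder than prediction: Cryptographically separating reinforcement learning from supervised learning. *FOCS*.
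- Hanneke (2024). The star number and eluder dimension: Elementary observations about the dimensions of disagreement. *COLT*.
- Helmbold, Sloan and Warmuth (1990). Learning nested differences of intersection-closed concept classes. *Machine Learning*.
- Hussing, Kearns, Roth, Sengupta and Sorrell (2024). Oracle-efficient reinforcement learning for max value ensembles. arXiv:2405.16739.
- Jiang, Krishnamurthy, Agarwal, Langford and Schapire (2017). Contextual decision processes with low Bellman rank are PAC-learnable. *ICML*.
- Kearns, Mansour and Ng (1999). Approximate planning in large POMDPs via reusable trajectories. *NeurIPS*.
- Kearns, Mansour and Ng (2002). A sparse sampling algorithm for near-optimal planning in large Markov decision processes. *Machine Learning*.
- Krishnamurthy, Agarwal and Langford (2016). PAC reinforcement learning with rich observations. *NeurIPS*.
- Liu, Yoneda, Wang, Walter and Chen (2023). Active policy improvement from multiple black-box oracles. *ICML*.
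- Lund, Fortnow, Karloff and Nisan (1992). Algebraic methods for interactive proof systems. *JACM*.
- Reingold, Rothblum and Rothblum (2016). Constant-round interactive proofs for delegating computation. *STOC*.
- Weisz, Amortila and Szepesvári (2021a). Exponential lower bounds for planning in MDPs with linearly-realizable optimal action-value functions. *ALT*.
- Weisz, Amortila, Janzer, Abbasi-Yadkori, Jiang and Szepesvári (2021b). On query-efficient planning in MDPs under linear realizability of the optimal state-value function. *COLT*.
- Wen and Van Roy (2017). Efficient reinforcement learning in deterministic systems with value function generalization. *Mathematics of Operations Research*.

## A Additional Proofs

**Proof of Lemma 2.4.** Suppose $g_1,\dots,g_n\in\mathcal G$ satisfy $g_i(z_i)>g_j(z_i)+\alpha$ for all $j\ne i$. For an index set $T$, consider the ensemble

$$\max_j\big(g_j-\alpha\mathbf 1\{j\notin T\}\big).$$

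At $z_i$ it equals $g_i(z_i)$ if $i\in T$, and $g_i(z_i)-\alpha$ otherwise. The points are thus shattered at scale $\alpha/2$, so $n\le d$.

For labeled points, suppose $(z_i,y_i)$ stands out at the argument $g_i$. Shift $g_i$ so that $g_i(z_i)=y_i$. Then $g_i(z_j)<y_j-\alpha=g_j(z_j)-\alpha$ for every other such $j$, and the first case applies. This proves part 1.

For part 2, draw $2d+1$ members of $\Psi$ independently and uniformly. By symmetry and part 1, the last stands out from the first $2d$ with probability less than $1/2$. So some set of at most $2d$ members leaves fewer than half of $\Psi$ standing out. Repeat on those that stand out. After at most $\log_2(2|\Psi|)$ rounds none remain. ∎

**Proof of Lemma 2.5.** For part 1, keep only the smallest label at each point, and apply Lemma 2.4 to obtain $D'\subseteq D$. If $g$ lies below the labels of $D'$, then $g-\alpha$ lies below those of $D$. Hence $\mathrm{env}_D\le\mathrm{env}_{D'}\le\mathrm{env}_D+\alpha$. Rounding the labels of $D'$ upward to the grid adds at most $\alpha$.

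For part 2, let $D$ be the sample labeled by $Q$, so that $\mathrm{env}_D\ge Q$. If a fresh point $z$ has $\mathrm{env}_D(z)>Q(z)+\alpha$, then $(z,Q(z))$ stands out from $D$. By symmetry, this has probability at most $d/(n+1)$. Apply Markov's inequality and then part 1. ∎

The proof of Theorem 3.2 uses the oracle only to evaluate envelopes.

**Lemma A.1.** *Let $D$ have labels in $[0,1]$. Suppose $Q\in\mathcal G$ satisfies $0\le Q(z')\le y$ for all $(z',y)\in D$, and let $z$ have $Q(z)\in[0,1]$. Without knowing $Q$, one can compute a number in $[Q(z),\ \mathrm{env}_D(z)+\alpha]$ with $O(|D|/\alpha)$ least-squares calls.*

*Proof.* Add $(z,1)$ to the sample and call the oracle to obtain $g$. If $g(z_i)\le y_i+\alpha$ for every $i$, return $g(z)$. Otherwise replace each $y_i$ by $\min(y_i,g(z_i))$ and repeat.

As long as all $y_i\ge Q(z_i)$, we also have all $g(z_i)\ge Q(z_i)$. Otherwise $\max(g,Q)\in\mathcal G$ would have strictly smaller squared error. So both inequalities persist.

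Because $\mathcal G$ is closed under shifts, the residuals of $g$ sum to zero. Each unsuccessful round therefore lowers $\sum_iy_i$ by more than $\alpha$, which bounds the number of rounds. On termination, $g-\alpha$ lies below the original labels, so $g(z)\le\mathrm{env}_D(z)+\alpha$. ∎

**Proof of Theorem 3.2.** Keep $\alpha$ as in Section 3, and reset

$$L=\lceil\sqrt H\rceil,\qquad\lambda=\frac\alpha{L\log A},\qquad M=\Big\lceil\frac2{\lambda\alpha}\Big\rceil.$$

We describe a recursive procedure. Its input is a finite set $X$ of states at step $h$ and a distribution $\nu$ on $X$. Its output is a function $\bar U$ on $X$ with

$$V^*\le\bar U\le1,\qquad\mathbb E_\nu[\bar U-V^*]\le8\alpha(H-h+1).\tag{5}$$

For $h=H+1$, it returns zero. Otherwise let $\ell=\min(L,H-h+1)$, and let $\varepsilon'$ be the bound in (5) at step $h+\ell$.

*Sampling.* Draw $n$ roots from $\nu$. Under each root, grow a tree of depth $\ell$ by sampling $n$ transitions for every action at every internal node. Regard this forest as a known finite MDP with a uniformly random root. Assume that:

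- at every node and action, the sample mean of $r+V^*(s')$ is within $\alpha$ of $Q^*$;
- for every $g\in\Lambda(\phi(X\times[A]))$, the mean of $\max_ag-V^*$ over the roots is within $\alpha$ of its mean under $\nu$.

The list in the second condition is fixed before the roots are drawn, and is used only in the analysis. For terminal values $U$, let $\hat Q_U$ denote the optimal action values of the forest. The first condition gives $|\hat Q_{V^*}-Q^*|\le\alpha\ell$ at the roots.

*Softmax rounds.* Let $J_U(\pi)$ be the value of $\pi$ in the forest, and let $\mathrm{Ent}(\pi)$ be its expected sum of action entropies. Define

$$\Psi(U)=\max_\pi\{J_U(\pi)+\lambda\,\mathrm{Ent}(\pi)\}.$$

Backward induction computes the maximizer $\pi_U$, which is a softmax policy. Telescoping the soft Bellman equations gives

$$J_U(\pi)+\lambda\,\mathrm{Ent}(\pi)=\Psi(U)-\lambda\,\mathrm{KL}(P^\pi\,\|\,P^{\pi_U}),$$

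where $P^\pi$ is the law of the trajectory.

Start with $U\equiv1$ and perform $M$ rounds. In each round, call the procedure on the set of leaves, with the leaf distribution of $\pi_U$. Replace $U$ by its minimum $U'$ with the answer, and put $\Delta=U-U'$. The identity above and the Gibbs variational inequality give

$$\Psi(U')\le\Psi(U)+\lambda\log\mathbb E_{\pi_U}\big[e^{-\Delta/\lambda}\big]\le\Psi(U)-\tfrac\lambda2\,\mathbb E_{\pi_U}[\Delta].$$

Since $\Psi$ falls by at most $1$ in total, some round has $\mathbb E_{\pi_U}[\Delta]\le\alpha$. In that round,

$$\max_\pi J_U(\pi)\le J_U(\pi_U)+\alpha\le J_{V^*}(\pi_U)+2\alpha+\varepsilon'.$$

Later rounds only lower the left side.

*Regression.* Using the final $U$, label each root-action pair by

$$y(s,a)=\min\big(1,\ \hat Q_U(s,a)+\alpha\ell\big).$$

Then $y\ge Q^*$, and the mean of $\max_ay-V^*$ over the roots is at most $\varepsilon'+2\alpha\ell+2\alpha$.

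Let $D$ be this labeled sample. Apply Lemma A.1 at every $\phi(s,a)$ with $s\in X$. Let $\bar U(s)$ be the largest result over actions, truncated at $1$. Then $\bar U\ge V^*$.

By Lemma 2.5, some $g$ in the list satisfies $\mathrm{env}_D\le g\le\mathrm{env}_D+2\alpha$. Thus $\bar U\le\max_ag+\alpha$ on $X$, and $g\le y+2\alpha$ at the roots. The second sampling condition now gives

$$\mathbb E_\nu[\bar U-V^*]\le\varepsilon'+2\alpha\ell+6\alpha\le\varepsilon'+8\alpha\ell,$$

which proves (5).

*Cost.* To estimate $Q^*(s,a)$, sample $n$ transitions from $(s,a)$ and apply the procedure to the empirical distribution of next states. The error is at most $8\alpha H\le0.8\varepsilon$, plus the sampling error.

There are $M^{O(\sqrt H)}$ calls. Each forest has $O(n(nA)^L)$ nodes, and each list has logarithmic size polynomial in $\omega$ and $\log n$. By Hoeffding's inequality and a union bound, some $n=\omega^{O(1)}$ makes all sampling conditions hold, and makes the last sampling error at most $0.2\varepsilon$, with probability $1-\delta$. Cap the loop of Lemma A.1 at its stated bound, so that the cost is controlled even when these conditions fail.

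The work in each call is polynomial in $M$ and $(nA)^L$. The total is therefore $\exp(O(\sqrt H\log\omega))$. ∎
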